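\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Aug-PDG: Sharp Stepsizes, Sharp Rates and Global Linear Convergence with Nonlinear Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meng and Li analyzed the augmented primal-dual gradient algorithm (Aug-PDG) for optimization with nonlinear convex inequality constraints, and asked for a method whose linear rate does not depend on the initial point. Here the largest admissible stepsize and the worst-case iteration count of Aug-PDG are determined up to absolute constants. The stepsize does not involve the growth constant of the objective, the smallest singular value of the active Jacobian, or the slack of the inactive constraints. It must, however, decrease with the initial distance, as an explicit divergent orbit shows. It is then proved that clipping the multiplier estimate gives global linear convergence with one fixed stepsize. This requires a bound on the norm of one Lagrange multiplier, but neither a constraint qualification nor bounded constraint gradients. Finally, when these gradients are bounded, a variant with momentum converges globally at a linear rate and attains, after a transient, the complexity known to be optimal for affine equality constraints.
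\end{abstract}

\section{Introduction}
The problem under study is
\begin{align}
\min_{x\in\R^n}~f(x)\qquad\text{s.t.}\quad g(x)\le0,\label{prob}
\end{align}
where $f$ and $g=(g_1,\ldots,g_m)^\top$ are continuously differentiable and each $g_i$ is convex. Given an augmented Lagrangian $L$ of (\ref{prob}) and a stepsize $\alpha>0$, the augmented primal-dual gradient algorithm (Aug-PDG) performs the simultaneous updates
\begin{align}
x_{k+1}=x_k-\alpha\nabla_xL(x_k,\lambda_k),\qquad
\lambda_{k+1}=\lambda_k+\alpha\nabla_\lambda L(x_k,\lambda_k).\label{gda}
\end{align}

Iterations of this type go back to \cite{ahu}, and their linear convergence is well understood for affine constraints. For a smooth strongly convex objective and a constraint matrix of full row rank, the continuous-time dynamics are globally exponentially stable \cite{quli}. Let $Q$ be the condition number of the objective and $\chi$ the squared condition number of the constraint matrix. The optimal number of matrix-vector products for equality constraints is of order $\sqrt{Q\chi}\log(1/\epsilon)$ \cite{salim}. This bound was recently extended to affine inequalities of full row rank \cite{ligrigas}.

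Less is known for nonlinear constraints. Tang, Qu and Li \cite{tang} proved semi-global exponential stability in continuous time under the linear independence constraint qualification (LICQ), and showed that global exponential stability can fail. In discrete time, local linear rates were obtained under strict complementarity in \cite{xu} and under metric subregularity in \cite{diaz}. Semi-global exponential stability of the non-augmented iteration with a sufficiently small stepsize was proved in \cite{bin}. The restarted backtracking methods of \cite{aybat} converge linearly on a compact primal domain under metric subregularity, with constants that depend on a compact set containing the iterates. A linear rate is also available if a quadratic program is solved at each step \cite{zhanglan}. The closest work is that of Meng and Li \cite{mengli}. Assuming LICQ and bounded constraint gradients, they stated a semi-global linear rate for Aug-PDG with an explicit stepsize, and they left open the design of a method with a global linear rate.

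However, the rate in \cite{mengli} guarantees no better than order $Q^2\chi^4\log(1/\epsilon)$ iterations, where $Q$ and $\chi$ now refer to the Lagrangian and to the constraint Jacobian at the solution. Moreover, the stepsize bound there omits a necessary dependence on the initial point. The present paper gives matching upper and lower bounds on both the stepsize and the iteration count of Aug-PDG (Theorems \ref{thm1} and \ref{thm3}). It answers the open question by changing one projection in the algorithm (Theorem \ref{thm2}). After tuning, the factor $Q^2\chi^4$ becomes $Q+\sqrt{Q\chi}$, and momentum reduces it to $\sqrt{Q\chi}$ (Theorem \ref{thm4}). Strict complementarity is never assumed.

Section \ref{sec2} describes the algorithm and an error bound for the multipliers. The theorems are stated and proved in Section \ref{sec3}. Section \ref{sec4} constructs the divergent orbit, and Section \ref{sec5} concludes.

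{\em Notations.} The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm, $P_Y$ for the projection onto a closed convex set $Y$, and $[\cdot]_+$ for the projection onto $\R^m_+$. Inequalities, minima and maxima of vectors are taken entrywise. A function is $l$-smooth if its gradient is $l$-Lipschitz. The Jacobian of $g$ at $x$ is $J(x)\in\R^{m\times n}$.

\section{Preliminaries}\label{sec2}
Fix a penalty parameter $\rho>0$ and a radius $\Lambda\in(0,\infty]$, and let $Y:=\{y\in\R^m_+\mid\|y\|\le\Lambda\}$. Define
\begin{align}
L(x,\lambda):=f(x)+U(x,\lambda),\qquad
U(x,\lambda):=\max_{y\in Y}\Big\{y^\top g(x)-\frac{\|y-\lambda\|^2}{2\rho}\Big\}.
\end{align}
The maximum is attained at $p=P_Y(\lambda+\rho g(x))$, and strong concavity gives
\begin{align}
y^\top g(x)-\frac{\|y-\lambda\|^2}{2\rho}\le U(x,\lambda)-\frac{\|y-p\|^2}{2\rho},\quad\forall y\in Y.\label{conc}
\end{align}
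Iteration (\ref{gda}) takes the form
\begin{subequations}\label{alg}
\begin{align}
p_k&=P_Y(\lambda_k+\rho g(x_k)),\\
x_{k+1}&=x_k-\alpha G_k,\qquad G_k:=\nabla f(x_k)+J(x_k)^\top p_k,\\
\lambda_{k+1}&=\lambda_k+\alpha r_k,\qquad r_k:=(p_k-\lambda_k)/\rho.
\end{align}
\end{subequations}
For $\Lambda=\infty$, $L$ is the classical augmented Lagrangian \cite{rock} and (\ref{alg}) is exactly the Aug-PDG of \cite{mengli}. For $\Lambda<\infty$, (\ref{alg}) will be called {\em clipped Aug-PDG}: the vector $[\lambda_k+\rho g(x_k)]_+$ is scaled back to norm $\Lambda$ whenever it is longer. Confining multipliers to a bounded set is a familiar device in subgradient methods \cite{nedic} and in safeguarded multiplier methods \cite{andreani}. In both cases, $\lambda_0\ge0$ and $\alpha\le\rho$ imply $\lambda_k\ge0$ for all $k$.

Let $(x^*,\lambda^\circ)$ be a Karush-Kuhn-Tucker (KKT) point of (\ref{prob}), and write
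\begin{align*}
J:=J(x^*),\qquad s:=-g(x^*)\ge0,\qquad\phi(y):=\nabla f(x^*)+J^\top y.
\end{align*}
The set of multipliers that lie in $Y$ is $\M:=\{y\in Y\mid\phi(y)=0,~s^\top y=0\}$. Let $J_{\mathcal I}$ consist of the rows of $J$ in the active set $\mathcal I:=\{i\mid s_i=0\}$. LICQ means that these rows are linearly independent. Fix a number $B>0$ with $B\ge\|J\|$.

\begin{lemma}\label{lem1}
If $\|\lambda^\circ\|<\Lambda$, then there exist $\kappa\in(0,B^2]$ and $\sigma\in(0,\infty]$ such that
\begin{align}
\dist(y,\M)\le\frac{\|\phi(y)\|}{\sqrt\kappa}+\frac{s^\top y}{\sigma},\quad\forall y\in Y.\label{eb}
\end{align}
Under LICQ, $\M=\{\lambda^\circ\}$, and one can take any $\kappa\in(0,B^2]$ with $J_{\mathcal I}J_{\mathcal I}^\top\succeq\kappa I$, together with $\sigma=s_0\sqrt\kappa/(2B)$, where $0<s_0\le\inf_{i\notin\mathcal I}s_i$.
\end{lemma}

{\em Proof.} By Hoffman's theorem \cite{hoffman}, the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. This proves (\ref{eb}) for $\Lambda=\infty$. For $\Lambda<\infty$, let $y'$ be the point nearest to $y$ in the set of all multipliers, and put $t:=\|y-y'\|$ and $\delta:=\Lambda-\|\lambda^\circ\|$. The multiplier $(\delta y'+t\lambda^\circ)/(\delta+t)$ has norm at most $\Lambda$ and lies within $(1+2\Lambda/\delta)t$ of $y$. Thus (\ref{eb}) holds with smaller constants.

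Under LICQ, the identity $\phi(y)=J^\top(y-\lambda^\circ)$ yields $\sqrt\kappa\|(y-\lambda^\circ)_{\mathcal I}\|\le\|\phi(y)\|+B\|y_{\mathcal I^c}\|$. It remains to use $\|y_{\mathcal I^c}\|\le s^\top y/s_0$ and $1+B/\sqrt\kappa\le2B/\sqrt\kappa$. \done

\section{Main Results}\label{sec3}
\subsection{Convergence Results}
Three assumptions are used.

\begin{assumption}\label{as1}
Problem (\ref{prob}) has a KKT point $(x^*,\lambda^\circ)$ with $\|\lambda^\circ\|<\Lambda$, and $\M$ is bounded.
\end{assumption}

Boundedness is automatic if $\Lambda<\infty$. If $\Lambda=\infty$, it follows from LICQ or from Slater's condition.

\begin{assumption}\label{as2}
There is $\mu>0$ such that $(\nabla f(x)-\nabla f(x^*))^\top(x-x^*)\ge\mu\|x-x^*\|^2$ for all $x$.
\end{assumption}

This is the quadratic gradient growth of \cite{necoara}, as used in \cite{mengli}. Integrating it along segments and using the convexity of $g$ gives
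\begin{align}
f(x)+\lambda^{*\top}g(x)\ge f(x^*)+\frac\mu2\|x-x^*\|^2,\quad\forall x\in\R^n,~\lambda^*\in\M.\label{qg}
\end{align}
In particular, $x^*$ is the unique minimizer of (\ref{prob}).

\begin{assumption}\label{as3}
Each $g_i$ is $L_{gi}$-smooth, and there is $l>0$ such that
\begin{align*}
\|\nabla f(x)-\nabla f(x^*)\|^2\le l\,(\nabla f(x)-\nabla f(x^*))^\top(x-x^*),\quad\forall x\in\R^n.
\end{align*}
\end{assumption}

Every convex $l$-smooth $f$ satisfies this inequality. Under Assumption \ref{as2}, a nonconvex $l_0$-smooth $f$ satisfies it with $l=l_0^2/\mu$. Hence, for $\Lambda=\infty$, the three assumptions are weaker than those of \cite{mengli}. Note that $\mu\le l$.

Let $L_g:=(\sum_iL_{gi}^2)^{1/2}$, $z_k:=(x_k,\lambda_k)$ and $d_k:=\dist(z_k,\{x^*\}\times\M)$. With $\kappa,\sigma$ from Lemma \ref{lem1} and $\ell_*:=l+L_g\max_{y\in\M}\|y\|$, define
\begin{align}
\tau_1:=\frac1\mu+\rho+\frac{\ell_*}{\kappa},\qquad
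\tau_2:=\frac{L_g}{\kappa}+\frac1\sigma,\qquad
K(\epsilon):=\frac1\alpha\Big(\tau_1\log_2\frac{d_0}{\epsilon}+\tau_2d_0\Big).\label{tau}
\end{align}

\begin{definition}
An iteration with fixed parameters converges {\em globally at a linear rate} if $d_k^2\le C(1-\gamma)^kd_0^2$ for all $k$ and all initial points, where $C>0$ and $\gamma\in(0,1)$ do not depend on the initial point. The convergence is {\em semi-global} if $\alpha$, $C$ and $\gamma$ may depend on an upper bound for $d_0$.
\end{definition}

The first theorem concerns the unmodified algorithm.

\begin{theorem}\label{thm1}
Let $\Lambda=\infty$ and $\lambda_0\ge0$, and let Assumptions \ref{as1}--\ref{as3} hold. Let $B_g\ge B$ bound $\|J(x)\|$ on the ball $\|x-x^*\|\le3d_0$. If
\begin{align}
0<\alpha\le\frac1{16}\min\Big\{\rho,\ \frac{1}{2\ell_*+6L_gd_0+4\rho B_g^2}\Big\},\label{step1}
\end{align}
then Aug-PDG converges to a KKT point, and
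\begin{align}
d_k^2\le11(1-\gamma)^kd_0^2,\qquad\gamma:=\frac{\alpha}{2000(\tau_1+\tau_2d_0)}.\label{rate1}
\end{align}
Moreover, for $0<\epsilon\le d_0/2$,
\begin{align}
d_k\le\epsilon\quad\text{for all }k\ge4000K(\epsilon).\label{count}
\end{align}
\end{theorem}

Clipping removes the initial point from both the stepsize and the rate.

\begin{theorem}\label{thm2}
Let $\Lambda<\infty$ and $\ell:=l+L_g\Lambda$, and let Assumptions \ref{as1}--\ref{as3} hold. If
\begin{align}
0<\alpha\le\frac1{16}\min\Big\{\rho,\ \frac1{2\ell},\ \frac1{\rho B^2}\Big\},\label{step2}
\end{align}
then clipped Aug-PDG converges globally at a linear rate. Specifically, for every $z_0\in\R^n\times\R^m$ it converges to a KKT point, satisfies (\ref{count}), and obeys
\begin{align}
d_k^2\le11(1-\gamma)^kd_0^2,\qquad\gamma:=\frac{\alpha}{2000(\tau_1+\tau_2\Lambda)}.\label{rate2}
\end{align}
\end{theorem}

\begin{remark}
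In Theorem \ref{thm2}, the Jacobian is bounded only at $x^*$, so convex quadratic constraints on all of $\R^n$ are covered. If a point $\tilde x$ with $g(\tilde x)<0$ is known, (\ref{qg}) shows that any $\Lambda>(f(\tilde x)-\inf f)/\min_i|g_i(\tilde x)|$ is admissible. Alternatively, with $\Lambda=\alpha^{-1/2}$, both $\|\lambda^\circ\|<\Lambda$ and (\ref{step2}) hold for all sufficiently small $\alpha$.
\end{remark}

Theorem \ref{thm1} is sharp already in the setting of \cite{mengli}. To state this, fix positive numbers $\mu\le l$, $\kappa<B^2$, $L_g$, $s_0$, $\Lambda_*$, $\rho$ and $d_0$. Let $\mathcal P$ be the class of problems (\ref{prob}) in which $f$ is $\mu$-strongly convex and $l$-smooth, $g$ satisfies Assumption \ref{as3} with constant $L_g$, and
\begin{align*}
\sup_x\|J(x)\|\le B,\qquad J_{\mathcal I}J_{\mathcal I}^\top\succeq\kappa I,\qquad\inf_{i\notin\mathcal I}s_i\ge s_0,\qquad\|\lambda^\circ\|\le\Lambda_*.
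\end{align*}
For this class, (\ref{tau}) and (\ref{step1}) are read with $\ell_*=l+L_g\Lambda_*$, $\sigma=s_0\sqrt\kappa/(2B)$ and $B_g=B$.

\begin{theorem}\label{thm3}
Consider Aug-PDG with $\Lambda=\infty$, $0<\alpha\le\rho$ and $\lambda_0\ge0$.
\begin{itemize}
\item[(i)] Suppose that, for every problem in $\mathcal P$, the KKT point is Lyapunov stable and attracts all initial points within distance $d_0$. Then $\alpha(2\ell_*+\rho B^2)\le4$ and $\alpha L_gd_0\le8$.
\item[(ii)] Suppose that (\ref{step1}) holds and $0<\epsilon\le d_0/2$. Then there are a problem in $\mathcal P$ and an initial point at distance $d_0$ such that $d_k>\epsilon$ for all $k<K(\epsilon)/25$.
\end{itemize}
\end{theorem}

\begin{remark}
Assume LICQ and a convex $l$-smooth $f$, and let $B=\|J\|>0$ and $\chi:=B^2/\kappa$. In the notation of \cite[Theorem 1]{mengli}, one has $\gamma\le c_2\le\kappa^2\delta^2/(128B^2)$ and $\delta<\mu/(2a_3)\le\mu\kappa/(8\ell_*B^3)$. The rate stated there therefore satisfies $1/\gamma\ge2^{13}(\ell_*/\mu)^2\chi^4$, whatever the value of $\rho$ and the scaling of $g$.

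Multiplying $g$ and dividing $\Lambda$ by the same constant amounts to using a separate dual stepsize, and it leaves $\ell$, $\ell_*$ and $\chi$ unchanged. Choose the constant so that $\kappa=\mu\ell$, and take $\rho=1/B$ and the largest $\alpha$ in (\ref{step2}). Then $\tau_1\le3/\mu$, and the coefficient of the logarithm in $K(\epsilon)$ is
\begin{align*}
\tau_1/\alpha\le96\big(\ell/\mu+\sqrt{\chi\ell/\mu}\big).
\end{align*}
Here $\ell\le2\ell_*$ if $\Lambda\le2\|\lambda^\circ\|+l/L_g$. For small $d_0$, Theorem \ref{thm1} gives the same order without clipping.
\end{remark}

The term $\ell/\mu$ can be removed by momentum. The following fact is a consequence of \cite[Theorem 2]{nest05}. If $F$ is convex and $L_F$-smooth on $\R^n$, then Nesterov's method, started at $x$ and using $N$ gradients, returns a point $x^+=\mathcal A_N(F,x)$ with
\begin{align}
F(x^+)\le F(x')+\frac{2L_F}{N^2}\|x'-x\|^2,\quad\forall x'\in\R^n.\label{nes}
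\end{align}
Using this method inside a multiplier method is standard; see, e.g., \cite{xuialm}. The point of the next theorem is that a fixed $N$ gives an explicit global rate.

\begin{theorem}\label{thm4}
Let $\Lambda<\infty$ and $\ell:=l+L_g\Lambda$, and let Assumptions \ref{as1}--\ref{as3} hold. Suppose that $f$ is convex and $l$-smooth and that $\|J(x)\|\le B_g$ on $\R^n$. Take $\rho=\ell/\kappa$ and $N=\lceil4\sqrt{(\ell/\mu)(1+B_g^2/\kappa)}\,\rceil$, and iterate
\begin{align*}
x_{k+1}=\mathcal A_N(L(\cdot,\lambda_k),x_k),\qquad\lambda_{k+1}=P_Y(\lambda_k+\rho g(x_{k+1}))
\end{align*}
from any $z_0\in\R^n\times Y$. Then $t_k:=\dist(\lambda_k,\M)$ and $E_k:=\mu\|x_k-x^*\|^2+t_k^2/\rho$ satisfy
\begin{align}
E_{k+1}\le\Big(1-\frac{1}{4+2t_k/(\rho\sigma)}\Big)E_k.\label{rate4}
\end{align}
\end{theorem}

\begin{remark}
Since $t_k\le2\Lambda$, (\ref{rate4}) is a global linear rate. Once $E_k\le\rho\sigma^2$, the factor is at most $5/6$. Hence $E_k\le\epsilon$ is reached with $O(\sqrt{(\ell/\mu)(1+B_g^2/\kappa)}\log(1/\epsilon))$ evaluations of $\nabla f$, $g$ and products $J(x)^\top y$, plus a number independent of $\epsilon$. This is the order that is optimal for affine equality constraints \cite{salim,ligrigas}. Here the constraints are nonlinear, and the Jacobian need not have full row rank.
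\end{remark}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}
Each of (\ref{step1}) and (\ref{step2}) implies
\begin{align}
16\alpha\le\rho,\qquad16\alpha\rho B^2\le1,\qquad16\alpha B\le1,\label{basic}
\end{align}
where the third inequality follows by multiplying the first two. Put $u_k:=x_k-x^*$ and split the primal gradient as
\begin{align*}
G_k=\phi(p_k)+e_k^f+e_k^g,\qquad e_k^f:=\nabla f(x_k)-\nabla f(x^*),\qquad e_k^g:=(J(x_k)-J)^\top p_k.
\end{align*}
Define $\xi_k:=\|e_k^f\|+\|e_k^g\|$ and
\begin{align*}
b_k&:=p_k^\top\big(g(x^*)-g(x_k)+J(x_k)u_k\big),\\
D_k&:=u_k^\top e_k^f+b_k+s^\top p_k+\rho\|r_k\|^2.
\end{align*}
The vector multiplying $p_k^\top$ in $b_k$ is nonnegative by convexity. Thus all four terms of $D_k$ are nonnegative, and $D_k\ge\mu\|u_k\|^2$.

A convex $L_F$-smooth function satisfies $\|\nabla F(x)-\nabla F(x')\|^2\le2L_F(F(x')-F(x)-\nabla F(x)^\top(x'-x))$ \cite[Theorem 2.1.5]{nest04}. Applied to $F=y^\top g$, this gives
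\begin{align}
\|(J(x_k)-J)^\top y\|^2\le2L_g\|y\|b_k\quad\text{whenever }0\le y\le p_k.\label{coco}
\end{align}
By Assumption \ref{as3} and the Cauchy--Schwarz inequality,
\begin{align}
\xi_k^2\le(l+2L_g\|p_k\|)D_k.\label{xi}
\end{align}
An index $k$ is called {\em regular} if $16\alpha\xi_k^2\le D_k$. Three intermediate results are needed.

\begin{lemma}\label{lem2}
For all $k$ and all $y\in Y$, one has $G_k^\top u_k-r_k^\top(\lambda_k-y)\ge D_k+\phi(y)^\top u_k-s^\top y$.
\end{lemma}

{\em Proof.} The projection defining $p_k$ satisfies $(g(x_k)-r_k)^\top(y-p_k)\le0$. As $\lambda_k=p_k-\rho r_k$, it follows that
\begin{align*}
r_k^\top(\lambda_k-y)\le(p_k-y)^\top g(x_k)-\rho\|r_k\|^2.
\end{align*}
By the definition of $b_k$,
\begin{align*}
G_k^\top u_k=u_k^\top e_k^f+\nabla f(x^*)^\top u_k+b_k+s^\top p_k+p_k^\top g(x_k).
\end{align*}
Subtract the first relation from the second and use $y^\top g(x_k)\ge y^\top(Ju_k-s)$. \done

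The analyses in \cite{quli,tang,mengli} add a bilinear cross term to the squared distance. Here that term is replaced by the augmented Lagrangian of the problem with linearized objective. (Values of an augmented Lagrangian also appear in potential functions for nonconvex problems \cite{hong}.) Let
\begin{align*}
W_k:=U(x_k,\lambda_k)+\nabla f(x^*)^\top u_k,\qquad\Psi_k:=\|u_k\|^2+2\alpha W_k-\frac\alpha4D_k.
\end{align*}

\begin{lemma}\label{lem3}
Assume (\ref{basic}), let $k$ be regular, and let $z^*=(x^*,\lambda^*)$ with $\lambda^*\in\M$. Then, with $t:=\|z_k-z^*\|$,
\begin{align}
\|z_{k+1}-z_k\|\le\tfrac34t,\qquad\tfrac34t^2\le\Psi_k+\|\lambda_k-\lambda^*\|^2\le2t^2.\label{equiv}
\end{align}
If $k+1$ is regular as well, then for every $y\in Y$,
\begin{align}
\Psi_{k+1}+\|\lambda_{k+1}-y\|^2+\alpha D_k\le\Psi_k+\|\lambda_k-y\|^2+2\alpha\big(s^\top y-\phi(y)^\top u_k\big).\label{key}
\end{align}
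\end{lemma}

{\em Proof.} Let $\Phi:=\sqrt{\alpha D_k}$. By regularity and (\ref{basic}), each of $\alpha\xi_k$, $\alpha\|r_k\|$ and $\alpha\rho B\|r_k\|$ is at most $\Phi/4$. Since $\phi(p_k)=J^\top(\lambda_k-\lambda^*)+\rho J^\top r_k$,
\begin{align*}
\alpha\|G_k\|\le\frac\Phi2+\frac t{16},\qquad\|z_{k+1}-z_k\|\le\frac{3\Phi}4+\frac t{16}.
\end{align*}
Lemma \ref{lem2} with $y=\lambda^*$ gives $\Phi^2\le t\|z_{k+1}-z_k\|\le3\Phi t/4+t^2/16$, whence $\Phi\le5t/6$. Consequently $\|z_{k+1}-z_k\|\le3t/4$, $\alpha\|G_k\|\le t/2$ and $\alpha D_k\le3t^2/4$.

Convexity gives $Ju_k-s\le g(x_k)\le J(x_k)u_k$. The lower bound and (\ref{conc}) with $y=\lambda^*$ imply $W_k\ge-t^2/(2\rho)$. The upper bound implies $W_k\le p_k^\top J(x_k)u_k+\nabla f(x^*)^\top u_k\le G_k^\top u_k$. Hence $-t^2/16\le2\alpha W_k\le t^2$, and (\ref{equiv}) follows.

To prove (\ref{key}), put $\Delta:=p_{k+1}-p_k$. The function $x\mapsto p_{k+1}^\top g(x)+\nabla f(x^*)^\top(x-x^*)$ is convex, and its gradient at $x_{k+1}$ is
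\begin{align*}
\phi(p_{k+1})+e_{k+1}^g=G_k+J^\top\Delta-e_k^f-e_k^g+e_{k+1}^g.
\end{align*}
Its value at $x_{k+1}$ therefore exceeds its value at $x_k$ by at most
\begin{align*}
-\alpha\|G_k\|^2-\alpha\Delta^\top JG_k+\alpha(\xi_k+\xi_{k+1})\|G_k\|.
\end{align*}
Also, $\|p_{k+1}-\lambda_{k+1}\|^2\ge\|p_{k+1}-\lambda_k\|^2-2\alpha(\Delta+\rho r_k)^\top r_k$. Combine these two estimates with (\ref{conc}) at $(x_k,\lambda_k)$ and $y=p_{k+1}$ to obtain
\begin{align*}
W_{k+1}-W_k\le{}&-\alpha\|G_k\|^2+\alpha(\xi_k+\xi_{k+1})\|G_k\|+\alpha\|r_k\|^2\\
&+\frac\alpha\rho\Delta^\top(r_k-\rho JG_k)-\frac{\|\Delta\|^2}{2\rho}.
\end{align*}
The second line is at most $\frac{\alpha^2}{2\rho}\|r_k-\rho JG_k\|^2\le\frac\alpha{16}(\|r_k\|^2+\|G_k\|^2)$. By regularity of both indices,
\begin{align*}
\alpha(\xi_k+\xi_{k+1})\|G_k\|\le\frac\alpha4\|G_k\|^2+2\alpha(\xi_k^2+\xi_{k+1}^2)\le\frac\alpha4\|G_k\|^2+\frac{D_k+D_{k+1}}8.
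\end{align*}
Thus
\begin{align}
2\alpha(W_{k+1}-W_k)\le-\alpha^2\|G_k\|^2+4\alpha^2\|r_k\|^2+\frac\alpha4(D_k+D_{k+1}).\label{wdiff}
\end{align}
On the other hand, expanding the squares and applying Lemma \ref{lem2} gives
\begin{align*}
\|u_{k+1}\|^2+\|\lambda_{k+1}-y\|^2\le{}&\|u_k\|^2+\|\lambda_k-y\|^2-2\alpha D_k\\
&+\alpha^2(\|G_k\|^2+\|r_k\|^2)+2\alpha\big(s^\top y-\phi(y)^\top u_k\big).
\end{align*}
Adding (\ref{wdiff}) cancels $\|G_k\|^2$. Then (\ref{key}) follows from the definition of $\Psi_k$, because $-2\alpha D_k+\frac\alpha2D_k+5\alpha^2\|r_k\|^2\le-\alpha D_k$. \done

Next it is shown that every index is regular. In Theorem \ref{thm2}, this follows from (\ref{xi}), (\ref{step2}) and $\|p_k\|\le\Lambda$.

In Theorem \ref{thm1}, choose $z^*\in\{x^*\}\times\M$ with $\|z_0-z^*\|=d_0$, and suppose that $\|z_k-z^*\|\le3d_0$. Write $p_k=\min\{p_k,\lambda_k\}+\rho[r_k]_+$ and apply (\ref{coco}) to the first summand, which is nonnegative. This gives $\|e_k^g\|\le\sqrt{2L_g\|\lambda_k\|b_k}+2\rho B_g\|r_k\|$, so that
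\begin{align*}
\xi_k^2\le(l+2L_g\|\lambda_k\|+4\rho B_g^2)D_k\le(2\ell_*+6L_gd_0+4\rho B_g^2)D_k.
\end{align*}
By (\ref{step1}), such an index is regular, and in particular $0$ is regular. If $0,\ldots,k$ are regular, then (\ref{equiv}) and (\ref{key}) with $y=\lambda^*$ give $\|z_k-z^*\|\le\sqrt{8/3}\,d_0$. Hence $\|z_{k+1}-z^*\|\le\frac74\sqrt{8/3}\,d_0\le3d_0$, and $k+1$ is regular.

In both theorems, Lemma \ref{lem3} with $y=\lambda^*$ now yields, for all $z^*\in\{x^*\}\times\M$ and $k\ge j$,
\begin{align}
\|z_k-z^*\|^2\le\frac83\|z_j-z^*\|^2,\qquad\alpha\sum_{i\ge j}D_i\le2d_j^2.\label{fejer}
\end{align}
The second estimate controls the primal error. To control the dual error, (\ref{key}) will be tested against an exponential average of the past $p_k$. This choice is a time-domain analogue of a Zames--Falb multiplier \cite{zames}.

\begin{lemma}\label{lem4}
Assume (\ref{basic}) and that all indices are regular. Let $R:=\min\{d_0,\Lambda\}$ and $\tau:=\tau_1+\tau_2R$. Then $\alpha\sum_{k\ge0}d_k^2\le180\tau d_0^2$.
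\end{lemma}

{\em Proof.} For a sequence $a$, write $|a|_q:=(\alpha\sum_{k\ge0}\|a_k\|^q)^{1/q}$, $q=1,2$. Let $\theta:=\alpha\sqrt\kappa\le1/16$. For a scalar sequence $a$, define $\bar a_0:=0$ and $\bar a_{k+1}:=(1-\theta)\bar a_k+\theta a_k$. This is a convolution with nonnegative weights of sum one, so $|\bar a|_q\le|a|_q$.

Choose $z^*=(x^*,\lambda^*)$ with $\lambda^*\in\M$ and $\|z_0-z^*\|=d_0$. From (\ref{fejer}) and $\tau\ge1/\mu+\mu/\kappa$,
\begin{align}
\|z_k-z^*\|\le2d_0,\qquad|D|_1\le2d_0^2,\qquad|u|_2^2\le2\tau d_0^2,\qquad\frac1{\sqrt\kappa}\le\frac\tau2.\label{apriori}
\end{align}
Let $\iota:=1$ if $d_0<\Lambda$ and $\iota:=0$ otherwise. In either case, $\iota d_0\le R$ and $\|p_k\|\le\|\lambda^*\|+2R+\iota\rho\|r_k\|$. Set $c_k:=\iota L_gD_k/(2\kappa)$ and $h_k:=\sqrt{6\tau D_k}$. By (\ref{xi}),
\begin{align*}
\frac{\xi_k^2}{\kappa}\le\frac{4(\ell_*+L_gR)}{\kappa}D_k+4\rho\|r_k\|c_k,
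\end{align*}
and the last term is at most $(\rho\|r_k\|+c_k)^2$. Therefore
\begin{align}
\|u_k\|+\frac{\xi_k}{\sqrt\kappa}\le\Big(\frac1{\sqrt\mu}+2\sqrt{\frac{\ell_*+L_gR}{\kappa}}+\sqrt\rho\Big)\sqrt{D_k}+c_k\le h_k+c_k.\label{input}
\end{align}

Define $y_0:=\lambda^*$ and $y_{k+1}:=(1-\theta)y_k+\theta p_k\in Y$. The residuals of $y_k$ in (\ref{eb}) are estimated first. Since $s^\top y_k\le\bar D_k$, one has $|s^\top y|_1\le2d_0^2$. As $\phi$ is affine, the vectors $\eta_k:=u_k+\phi(y_k)/\sqrt\kappa$ satisfy $\eta_0=u_0$ and
\begin{align*}
\eta_{k+1}=(1-\theta)\eta_k+\theta\Big(u_k-\frac{e_k^f+e_k^g}{\sqrt\kappa}\Big).
\end{align*}
Together with (\ref{input}), this gives
\begin{align}
\frac{\|\phi(y_k)\|}{\sqrt\kappa}\le a_k+\bar c_k,\qquad a_k:=\|u_k\|+(1-\theta)^kd_0+\bar h_k.\label{phi}
\end{align}
By (\ref{apriori}),
\begin{align*}
|a|_2\le\big(\sqrt2+\sqrt{1/2}+\sqrt{12}\big)\sqrt\tau d_0\le6\sqrt\tau d_0,\qquad|\bar c|_1\le\iota L_gd_0^2/\kappa.
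\end{align*}

The distance from $\lambda_k$ to $y_k$ is estimated next. By convexity,
\begin{align*}
\|\lambda_k-y_{k+1}\|^2\le(1-\theta)\|\lambda_k-y_k\|^2+\theta\rho^2\|r_k\|^2.
\end{align*}
Let $V_k:=\Psi_k+\|\lambda_k-y_k\|^2$. Then (\ref{key}) with $y=y_{k+1}$ implies
\begin{align*}
\theta\|\lambda_k-y_k\|^2\le V_k-V_{k+1}+2\alpha s^\top y_{k+1}+\theta\rho D_k+2\theta(a_{k+1}+\bar c_{k+1})\|u_k\|.
\end{align*}
By (\ref{equiv}), $V_0\le2d_0^2$ and $V_k\ge\Psi_k\ge-\|z_k-z^*\|^2/4\ge-d_0^2$. Summing over $k$ and dividing by $\sqrt\kappa$ gives
\begin{align*}
|\lambda-y|_2^2&\le\frac{7d_0^2}{\sqrt\kappa}+2\rho d_0^2+2|a|_2|u|_2+4d_0|\bar c|_1\\
&\le\big(\tfrac72+2+12\sqrt2+4\big)\tau d_0^2\le27\tau d_0^2.
\end{align*}

Finally, $\dist(\lambda_k,\M)\le2R$ if $\iota=1$, while $\dist(y_k,\M)\le2R$ if $\iota=0$. Combining this with (\ref{eb}) and (\ref{phi}) yields
\begin{align*}
\dist(\lambda_k,\M)\le\|\lambda_k-y_k\|+a_k+w_k,\qquad w_k:=\min\{2R,\ \bar c_k+s^\top y_k/\sigma\}.
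\end{align*}
Here $|w|_2^2\le2R(|\bar c|_1+|s^\top y|_1/\sigma)\le4\tau d_0^2$. Hence $|d|_2^2\le\big(2+(\sqrt{27}+6+2)^2\big)\tau d_0^2\le180\tau d_0^2$. \done

It remains to pass from summability to geometric decay, as in Datko's argument \cite{datko}. By (\ref{fejer}) and Lemma \ref{lem4},
\begin{align*}
(k+1)d_k^2\le\frac83\sum_{j\le k}d_j^2\le\frac{480\tau d_0^2}{\alpha}.
\end{align*}
Thus $d_k\le d_0/2$ for all $k\ge\lfloor2000\tau/\alpha\rfloor$. Lemma \ref{lem4} applies to every tail of the orbit, so induction gives, for $j\ge1$,
\begin{align}
d_k\le2^{-j}d_0\quad\text{for all }k\ge\sum_{i=0}^{j-1}\Big\lfloor\frac{2000}\alpha\big(\tau_1+\tau_2\min\{2^{-i}d_0,\Lambda\}\big)\Big\rfloor.\label{halve}
\end{align}
Taking $j=\lceil\log_2(d_0/\epsilon)\rceil\le2\log_2(d_0/\epsilon)$ proves (\ref{count}).

With $\gamma$ as in either theorem, (\ref{fejer}) and (\ref{halve}) give $d_k^2\le\frac83\,4^{-\lfloor\gamma k\rfloor}d_0^2\le11\cdot4^{-\gamma k}d_0^2$. Since $4^{-\gamma}\le1-\gamma$ for $0\le\gamma\le1/2$, (\ref{rate1}) and (\ref{rate2}) follow. Lastly, (\ref{fejer}) implies $\|z_k-z_j\|\le3d_j$ for $k\ge j$, so $z_k$ converges to a point of $\{x^*\}\times\M$. \done

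\subsection{Proof of Theorem \ref{thm3}}
All the examples have $n=1$. For $\nu\in[\sqrt\kappa,B]$, define $H_\nu$ by
\begin{align}
H_\nu(0)=0,\qquad H_\nu'(x)=\max\{-B,\min\{B,\nu+L_gx\}\}.\label{huber}
\end{align}
This function is convex and $L_g$-smooth, and its minimum is $-\nu^2/(2L_g)$. Let $(P_\nu)$ be the problem with $f(x)=lx^2/2-\Lambda_*\nu x$ and $g=H_\nu$. It belongs to $\mathcal P$, and its KKT point is $(0,\Lambda_*)$.

(i) For $\nu<B$, the iteration map for $(P_\nu)$ is smooth near the KKT point, where its Jacobian is
\begin{align*}
A=\begin{bmatrix}1-\alpha(\ell_*+\rho\nu^2)&-\alpha\nu\\ \alpha\nu&1\end{bmatrix}.
\end{align*}
Since $\alpha\le\rho$, one has $\det(I+A)\le4-\alpha(2\ell_*+\rho\nu^2)$. A negative determinant would give an eigenvalue below $-1$, and hence instability. Letting $\nu\uparrow B$ proves $\alpha(2\ell_*+\rho B^2)\le4$. Under this inequality, Section \ref{sec4} exhibits a problem in $\mathcal P$ with a divergent orbit that starts within distance $8/(\alpha L_g)$ of the KKT point. Thus $\alpha L_gd_0\le8$.

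(ii) Four orbits are considered, each starting at distance $d_0$. For each of them take the first index with $d_k\le\epsilon$, and let $k^*$ be the largest of these indices. Put $T:=\alpha k^*$ and $\omega:=\log_2(d_0/\epsilon)$. Since $1-t\ge4^{-t}$ for $t\in[0,1/2]$, an orbit with $d_k\ge(1-\alpha c)^kd_0$ and $0<\alpha c\le1/2$ gives $\omega/c\le2T$.

First, let $f(x)=\mu x^2/2$ and $g\equiv-s_0$. The orbit from $(d_0,0)$ has $x_k=(1-\alpha\mu)^kd_0$, and the orbit from $(0,d_0)$ has $\lambda_k\ge(1-\alpha/\rho)^kd_0$. Therefore
\begin{align}
(1/\mu+\rho)\omega\le4T.\label{low1}
\end{align}

Next, run $(P_{\sqrt\kappa})$ from $(0,\Lambda_*+d_0)$, and put $v_k:=\lambda_k-\Lambda_*$. For $\Lambda=\infty$, one always has $r_k=\max\{g(x_k),-\lambda_k/\rho\}\ge g(x_k)$. Hence $v_k\ge d_0-\alpha k\kappa/(2L_g)$, and $\epsilon\le d_0/2$ gives
\begin{align}
L_gd_0/\kappa\le T.\label{low2}
\end{align}
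Suppose now that $\ell_*/\kappa\ge4(1/\mu+\rho)$, which implies $\ell_*^2\ge4\kappa$. The same orbit then remains in the set
\begin{align*}
0\le v\le d_0,\qquad-2\sqrt\kappa\,v/\ell_*\le x\le0,\qquad\sqrt\kappa+L_gx\ge0.
\end{align*}
Indeed, on this set $g'(x)=\sqrt\kappa+L_gx\in[0,\sqrt\kappa]$ and $-2\kappa v/\ell_*\le g(x)\le0$, so $w:=v+\rho g(x)\in[0,v]$. Using $\alpha\ell_*\le1$ and $\alpha L_gd_0\le1$, the next iterate satisfies
\begin{align*}
&v^+=v+\alpha g(x)\in[(1-2\alpha\kappa/\ell_*)v,\ v],\\
&x^+=(1-\alpha\ell_*)x-\alpha wg'(x)\le0,\\
&\sqrt\kappa+L_gx^+=(1-\alpha L_gw)g'(x)-\alpha L_g\ell_*x\ge0,\\
&-x^+\le(1-\alpha\ell_*/2)\,2\sqrt\kappa\,v/\ell_*\le2\sqrt\kappa\,v^+/\ell_*.
\end{align*}
Consequently $v_k\ge(1-2\alpha\kappa/\ell_*)^kd_0$, and $\ell_*\omega/\kappa\le4T$. If instead $\ell_*/\kappa<4(1/\mu+\rho)$, then (\ref{low1}) gives $\ell_*\omega/\kappa\le16T$. In both cases, $\tau_1\omega\le20T$.

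Finally, let $f(x)=\mu x^2/2$ and $g(x)=(-\sqrt\kappa x,\ \sqrt{B^2-\kappa}\,x-s_0)^\top$, so that the KKT point is the origin. The nonnegative unit vector $e:=(\sqrt{B^2-\kappa},\sqrt\kappa)^\top/B$ satisfies $e^\top g\equiv-2\sigma$. Starting from $(0,d_0e)$, one has $e^\top\lambda_k\ge d_0-2\sigma\alpha k$, whence $d_0/\sigma\le4T$. With (\ref{low2}), this gives $\tau_2d_0\le5T$. Altogether, $K(\epsilon)\le25k^*$. \done

\subsection{Proof of Theorem \ref{thm4}}
The function $L(\cdot,\lambda_k)$ is convex. It is $(\ell+\rho B_g^2)$-smooth because $P_Y(\lambda_k+\rho g(\cdot))$ is bounded by $\Lambda$ and is $\rho B_g$-Lipschitz. By the choice of $N$, (\ref{nes}) holds with coefficient $\mu/8$. Applying (\ref{conc}) and (\ref{qg}) with the point of $\M$ nearest to $\lambda_k$ gives
\begin{align}
L(x_{k+1},\lambda_k)\ge f(x^*)+\frac{E_{k+1}}2-\frac{t_k^2}{2\rho}.\label{m1}
\end{align}
By smoothness, for all $u\in\R^n$,
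\begin{align*}
L(x^*+u,\lambda_k)\le f(x^*)+\max_{y\in Y}\Big\{\phi(y)^\top u+\frac\ell2\|u\|^2-s^\top y-\frac{\|y-\lambda_k\|^2}{2\rho}\Big\}.
\end{align*}
The expression in braces is strongly convex in $u$ and strongly concave in $y$. It therefore has a saddle point $(\hat u,\hat y)$ on $\R^n\times Y$, with $\phi(\hat y)=-\ell\hat u$ and value $-\Gamma$, where
\begin{align*}
\Gamma:=\frac\ell2\|\hat u\|^2+s^\top\hat y+\frac{\|\hat y-\lambda_k\|^2}{2\rho}.
\end{align*}
Take $x'=x^*+\hat u$ in (\ref{nes}), and write $u_k=x_k-x^*$. Since $\frac\mu8\|\hat u-u_k\|^2\le\frac\mu4\|u_k\|^2+\frac\Gamma2$, comparison with (\ref{m1}) gives
\begin{align}
E_{k+1}\le E_k-\frac\mu2\|u_k\|^2-\Gamma.\label{m2}
\end{align}
By (\ref{eb}) and $\rho=\ell/\kappa$,
\begin{align*}
t_k\le\|\hat y-\lambda_k\|+\sqrt{\rho\ell}\,\|\hat u\|+\frac{s^\top\hat y}\sigma\le2\sqrt{\rho\Gamma}+\frac\Gamma\sigma.
\end{align*}
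Multiplying by $t_k$ and using $2t_k\sqrt{\rho\Gamma}\le t_k^2/2+2\rho\Gamma$ gives $t_k^2\le(4\rho+2t_k/\sigma)\Gamma$. Substitution into (\ref{m2}) proves (\ref{rate4}). \done

\section{Example}\label{sec4}
This section constructs the divergent orbit used in Theorem \ref{thm3}(i). With $H_B$ from (\ref{huber}), consider
\begin{align}
\min_{x\in\R}~\frac\mu2x^2\qquad\text{s.t.}\quad H_B(x)\le0.\label{ex}
\end{align}
The KKT point is $(0,0)$, LICQ holds, and the constraint gradient is bounded and Lipschitz. Let $\Lambda=\infty$, $\alpha\le\rho$ and $\alpha(2\mu+\rho B^2)\le4$. Set
\begin{align*}
\beta:=\alpha^2B^2,\qquad q:=1-\alpha\mu-\alpha\rho B^2,\qquad a:=\frac{\mu}{\mu+(\rho-\alpha/2)B^2}\in(0,1),
\end{align*}
and note that $\alpha\mu+\beta/2\le2$. An orbit is sought in the form
\begin{align*}
x_k=\frac B{L_g}\big((-1)^k(1+\omega_k)-1\big),\qquad\omega_k\ge0,\quad\lambda_k\ge0.
\end{align*}
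At such points, $H_B(x_k)=B^2\omega_k/L_g$ and $H_B'(x_k)=(-1)^kB$. Aug-PDG then reduces to
\begin{align*}
\omega_{k+1}&=-q\omega_k+\alpha L_g\lambda_k-2+\alpha\mu-(-1)^k\alpha\mu,\\
\alpha L_g\lambda_{k+1}&=\alpha L_g\lambda_k+\beta\omega_k.
\end{align*}
Let $\zeta>\max\{1,-q\}$ be the larger root of $(\zeta+q)(\zeta-1)=\beta$. Since $a(1-q-\beta/2)=\alpha\mu$, the recursion is solved by
\begin{align*}
\omega_k=\zeta^k+(-1)^ka,\qquad
\alpha L_g\lambda_k=2-\alpha\mu+(\zeta+q)\zeta^k-(-1)^k\frac{\beta a}2.
\end{align*}
Both sequences are nonnegative, so they define an orbit of Aug-PDG, and both diverge geometrically.

To locate the initial point, observe that $\min\{\zeta+q,\zeta-1\}\le\sqrt\beta\le2$ and $q<1$. Hence $\zeta+q\le4$ and $\lambda_0\le6/(\alpha L_g)$. Also, $0\le x_0\le2B/L_g\le4/(\alpha L_g)$. The initial distance is therefore less than $8/(\alpha L_g)$, as claimed. By contrast, clipped Aug-PDG with any finite $\Lambda>0$ and a stepsize satisfying (\ref{step2}) solves (\ref{ex}) from every initial point.

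\begin{remark}
The term $L_gd_0$ in (\ref{step1}) has no counterpart in \cite[Theorem 1]{mengli}, where $d_0$ enters only through a quantity $\pi^*$ determined by the inactive constraints. Append to (\ref{ex}) the constant constraint $g_2\equiv-S$ with zero initial multiplier, which leaves the orbit unchanged. Fix a small $\alpha$ allowed by that theorem for $\pi^*=0$, take the divergent orbit above, and then choose $S$ so large that $\pi^*=0$. This shows that the stepsize condition stated there is not sufficient in general. The cause is inequality (38) of \cite{mengli}, in which the Lipschitz constant of $\nabla_xU(\cdot,\lambda_k)$ is computed with $\|\lambda^*\|$ in place of $\|\lambda_k\|$. Theorem \ref{thm1} restores the semi-global conclusion.
\end{remark}

\section{Conclusion}\label{sec5}
For smooth convex inequality constraints, the largest admissible stepsize of Aug-PDG in the range $\alpha\le\rho$ has order $\min\{\rho,1/(\ell_*+L_gd_0+\rho B_g^2)\}$, and its worst-case iteration count has order $K(\epsilon)$. No fixed stepsize works for all problems in $\mathcal P$ and all initial points. Clipping the multiplier estimate gives a global linear rate, and momentum then yields the leading complexity term of the affine case. The numerical constants have not been optimized, and the lower bounds proved here concern Aug-PDG itself. The shortest transient achievable by an arbitrary first-order method is not determined here.

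\end{document}
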